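# Data-based Exact Safe Control Design for Polynomial Systems with a Constant Input Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when noisy data suffice to make a prescribed polytope contractive for a discrete-time nonlinear system. The system has a known dictionary, unknown coefficients, a constant input matrix and box-bounded disturbances. Modares, Kiumarsi and Modares gave a sufficient condition based on cell-wise curvature compensation. For polynomial dictionaries, we replace it by a semidefinite program that is necessary and sufficient: it is feasible exactly when some feedback law works for all systems consistent with the data. No safety margin, rank condition or genericity assumption is needed. The degree of the program is bounded by a very large number that depends only on the problem sizes and the degree of the dictionary. The feedback can always be chosen rational and Lipschitz, with a locally Lipschitz gradient inside the polytope. In contrast, we give a solvable noise-free problem on which the earlier condition fails for every partition. For twice continuously differentiable dictionaries, we give a cell-wise program that contains the earlier one. If the origin is an interior point and the data are sufficiently rich, its conservatism is at most quadratic in the cell size, also under noise.

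**Index Terms.** Safe control, data-driven control, nonlinear systems, sum of squares.

## I. Introduction

A safety certificate is most informative when its failure proves that no safe controller exists. For polytopic safe sets and linear dynamics, such certificates are available both from a model [2] and from noisy data [3]; see [4] for parameter-varying systems. For nonlinear dynamics, three convex approaches are closest to this work: 1) difference-of-convex bounds evaluated at vertices [5], recently extended to noisy data [6], 2) sum-of-squares (SOS) synthesis of polynomial or rational feedback [7]–[9], and 3) curvature compensation on the cells of a partition [1].

These approaches provide sufficient conditions. The usual route to a converse is to approximate a feasible controller by a polynomial, which requires strict inequalities [10]. Safety problems often have no such slack. Positivity constraints are tight at an equilibrium on the boundary, Lyapunov inequalities are tight at the origin, and the best contraction factor leaves no margin by definition.

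The main result of [1], its Theorem 3, certifies an interpolated controller directly from data, and it has a robust version with an added disturbance margin. No converse is given there. We show that none holds, with or without noise, however fine the partition is.

This paper gives an exact certificate for polynomial dictionaries and a constant input matrix (Theorem 1). It applies to noisy data, input constraints, and templates with the origin on their boundary. The same method characterizes decrease of the polyhedral Lyapunov function when the origin is interior (Corollary 1). For general $C^2$ dictionaries, Theorem 2 contains Theorems 2–4 of [1] and, under the assumptions stated there, loses at most $O(h^2)$ in the contraction factor on cells of radius $h$.

The key step concerns linear inequalities with a constant matrix and a polynomial right-hand side. If they are solvable at every point of a polytope, then they have a regular rational solution, even when they are tight. Several ingredients are borrowed. Farkas multipliers for data-consistent systems appear in [3], [9], and the joint search for a numerator and a denominator in [8], [9]. Fourier–Motzkin elimination is used for piecewise affine decision rules in [11], and rational selections over a polytope can also be obtained from the coordinates of [12]. Our regularity statement is related to Ilmanen's insertion lemma [13], and the SOS representation uses the Positivstellensatz [14], [15].

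**Notations and Definitions.** Inequalities and absolute values of arrays are entrywise, and $\succeq$ is the semidefinite order. The norms $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the $\infty$-, $1$- and Euclidean norms. We write $F_i$ for the $i$th row of $F$, $G_{:,k}$ for the $k$th column of $G$, $\mathbf 1$ for an array of ones, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. In Definitions 2 and 3, $\Omega=\{\zeta:a_j(\zeta)\ge0\ \forall j\}$ is a polytope with nonempty interior, described by finitely many affine functions $a_j$.

**Definition 1 (Contractive set).** For $\lambda\in(0,1]$, a set $\mathcal S$ is $\lambda$-contractive if $x(t)\in\mathcal S$ implies $x(t+1)\in\lambda\mathcal S$ for every admissible disturbance.

**Definition 2 (Certified polynomials).** The cone $\mathcal T_D(\Omega)$ consists of the polynomials $\sum_J\sigma_J\prod_{j\in J}a_j$, where $J$ ranges over subsets of the indices, each $\sigma_J$ is SOS, and each term has degree at most $D$. Its elements are nonnegative on $\Omega$, membership is a semidefinite constraint, and $\mathcal T_D\mathcal T_{D'}\subseteq\mathcal T_{D+D'}$.

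**Definition 3 (Regular rational function).** A function $f:\Omega\to\mathbb R$ is regular rational if it is Lipschitz on $\Omega$, has a locally Lipschitz gradient on $\operatorname{int}\Omega$, and satisfies $\rho f=p$ on $\Omega$ for some polynomials $p$ and $\rho\not\equiv0$. These functions form a vector space that contains the polynomials.

## II. Problem Formulation

### A. Problem Setup

Consider
$$
x(t+1)=AZ(x(t))+Bu(t)+w(t),\qquad Z(x)=\begin{bmatrix}x\\Q(x)\end{bmatrix},\tag{1}
$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $Q(x)\in\mathbb R^N$.

**Assumption 1.** The constant matrices $A$ and $B$ are unknown. The dictionary $Q$ is known and twice continuously differentiable.

**Assumption 2.** In the experiment and in operation, $w(t)\in\mathcal W=\{w:\|w\|\le h_w\}$, where $h_w\ge0$ is known.

**Assumption 3.** The template $\mathcal S=\{x:Fx\le g\}$ is a polytope with nonempty interior, $s$ inequalities and $g\ge0$. The input set $\mathcal U=\{u:F_uu\le g_u\}$ has $s_u\ge0$ inequalities.

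The data are $T$ transitions, from one trajectory or from several. Their states, inputs, successors and unknown disturbances form the columns of $X_0$, $U_0$, $X_1$ and $W_0$. Set
$$
V_0=\begin{bmatrix}X_0\\Q(X_0)\end{bmatrix},\quad
\Phi_0=\begin{bmatrix}V_0\\U_0\end{bmatrix},\quad
\phi(x,u)=\begin{bmatrix}Z(x)\\u\end{bmatrix},\quad
\omega_i=h_w\|F_i\|_1.\tag{2}
$$
The systems consistent with the data form the polyhedron
$$
\Sigma=\{\Theta:\ |X_1-\Theta\Phi_0|\le h_w\mathbf 1\},\tag{3}
$$
which contains $[A\ \ B]$.

**Problem 1 (Data-based safe control).** Given $\lambda\in(0,1]$, find a map $u:\mathcal S\to\mathcal U$ such that, for every $x\in\mathcal S$,
$$
F\big(\Theta\phi(x,u(x))+w\big)\le\lambda g\qquad\forall\,\Theta\in\Sigma,\ w\in\mathcal W.\tag{4}
$$

**Remark 1.** No structure or continuity is imposed on $u$. Any element of $\Sigma$ could have produced the data, so a guarantee that uses only the data and the assumptions must cover all of $\Sigma$. Memory and adaptation do not help either, since the first input depends only on $x(0)$ and the data.

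### B. Data-based Representation of Safe Inputs

The following lemma is the Farkas argument of [3], [9] in the present notation.

**Lemma 1.** Let Assumptions 1–3 hold and fix $x$. An input $u$ belongs to $\mathcal U$ and satisfies (4) if and only if there are $\Gamma_i,\Lambda_i\in\mathbb R^{n\times T}$, $i=1,\dots,s$, with
$$
\begin{aligned}
&\Gamma_i\Phi_0^\top=F_i^\top\begin{bmatrix}Z(x)^\top&u^\top\end{bmatrix},&&\text{(5a)}\\
&-\Lambda_i\le\Gamma_i\le\Lambda_i,&&\text{(5b)}\\
&\langle\Gamma_i,X_1\rangle+h_w\langle\Lambda_i,\mathbf 1\rangle\le\lambda g_i-\omega_i,&&\text{(5c)}\\
&F_uu\le g_u.&&\text{(5d)}
\end{aligned}
$$

*Proof:* Since $\Sigma\ne\emptyset$, linear programming duality gives, for every matrix $Y$,
$$
\sup_{\Theta\in\Sigma}\langle Y,\Theta\rangle=\min\big\{\langle\Gamma,X_1\rangle+h_w\langle|\Gamma|,\mathbf 1\rangle:\ \Gamma\Phi_0^\top=Y\big\},\tag{6}
$$
where the minimum over the empty set is $+\infty$. Take $Y=F_i^\top\phi(x,u)^\top$ and use $\max_{w\in\mathcal W}F_iw=\omega_i$. ∎

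In (5), the coefficients of the unknowns $(u,\Gamma_i,\Lambda_i)$ do not depend on $x$. Section IV rests on this fact.

## III. Data-based Safe Control using Curvature Compensation and Its Limits

We take the certificate of [1] as the baseline. Write $\mathcal S$ as a finite union of polytopes $\mathcal C_c$, called cells, with vertices $x_\ell$, $\ell\in\mathcal J_c$, called nodes. Fix reference points $\bar x_c$, and put $q_\ell=Q(x_\ell)$ and $\bar q_k=\max_{\mathcal S}|Q_k|$. The baseline seeks $\gamma_\ell\in\mathbb R^T$, $G\in\mathbb R^{T\times N}$, $E_{c,i}\succeq0$ and $\xi_1,\xi_2$ such that, for all $i$, $c$ and $\ell\in\mathcal J_c$,
$$
\begin{aligned}
&F_iX_1(\gamma_\ell+Gq_\ell)+\tfrac12(x_\ell-\bar x_c)^\top E_{c,i}(x_\ell-\bar x_c)\le\lambda g_i-\omega_i\big(1+\sqrt T(\xi_1+\xi_2)\big),&&\text{(7a)}\\
&\nabla^2(F_iX_1GQ)(x)+E_{c,i}\succeq0\quad\forall x\in\mathcal C_c,&&\text{(7b)}\\
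&V_0\gamma_\ell=\begin{bmatrix}x_\ell\\0\end{bmatrix},\quad V_0G=\begin{bmatrix}0\\I\end{bmatrix},\quad\|\gamma_\ell\|_2\le\xi_1,\quad\sum_k\bar q_k\|G_{:,k}\|_2\le\xi_2.&&\text{(7c)}
\end{aligned}
$$
Input constraints are added by repeating (7a)–(7b), with their own slack matrices, for $F_uU_0$ in place of $FX_1$ and with $g_u$ as the right-hand side. For any convex weights with $x=\sum_{\ell\in\mathcal J_c}\theta_\ell x_\ell$, the controller
$$
u=U_0\Big(\sum_{\ell}\theta_\ell\gamma_\ell+GQ(x)\Big)\tag{8}
$$
then makes $\mathcal S$ $\lambda$-contractive. For $h_w=0$ this is Theorem 3 of [1], and the general form is in Remarks 11 and 13 there. Theorems 2 and 4 of [1] are special cases with one cell.

The first limit of (7) appears without any noise.

**Motivating Example 1.** Let $\mathcal S=[0,1]^4$, $\mathcal U=\mathbb R$ and $h_w=0$. Put $a=x_2-x_1^2$, $b=x_3-x_1^3$ and $Q=[a^2\ \ ab\ \ b^2]^\top$, and consider
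$$
x(t+1)=\tfrac1{10}\begin{bmatrix}u-4ab& u+4ab& 4a^2+b^2-u& a^2+4b^2-u\end{bmatrix}^\top.\tag{9}
$$
The successor is nonnegative exactly when
$$
4|ab|\le u\le\min\{4a^2+b^2,\ a^2+4b^2\}.\tag{10}
$$
This interval is never empty. Since $|a|,|b|\le1$ on $\mathcal S$, every selection from it makes $\mathcal S$ $0.9$-contractive. If $\Phi_0$ has full row rank, then $\Sigma$ is a single point and Problem 1 is solvable with $\lambda=0.9$.

**Proposition 1.** No feedback that renders $\mathcal S$ invariant for (9) is $C^2$ on $\operatorname{int}\mathcal S$ outside finitely many hyperplanes. In particular, no polynomial feedback is safe, and (7) is infeasible for every data set, every choice of cells and every $\lambda\in(0,1]$.

*Proof:* See Appendix. ∎

The example uses the classical fact that quadratic forms lack order interpolation, cf. [16]. The second limit comes from the disturbance margin in (7a).

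**Proposition 2.** Let Assumptions 1–3 hold, and let every inequality of $\mathcal S$ be active at some point of $\mathcal S$. Suppose that the columns of $X_0$ have $\infty$-norm at most $R>0$, and that the rows of $W_0$ have Euclidean norm at most $\nu\sqrt T h_w$, with $\nu\le1$. Let $\lambda^\circ$ be the infimum of the contraction factors achievable for the true system. Then, for any cells, feasibility of (7) implies
$$\lambda\ge\lambda^\circ+(1-\nu)h_w/R.$$

*Proof:* See Appendix. ∎

For independent disturbances uniform on $\mathcal W$, the smallest valid $\nu$ tends to $1/\sqrt3$ almost surely. With bounded data states, this loss therefore persists as $T\to\infty$.

**Motivating Example 2.** Let $x(t+1)=x+0.2x^2+u+w$, with $\mathcal S=[-1,1]$, $|u|\le0.45$ and $h_w=0.2$. The feedback $u=-0.45x$ achieves $\lambda=0.95$, and the state $x=1$ shows that $\lambda^\circ=0.95$. Sample each of $(x,u)=(1,0),(-1,0),(0,0.45)$ eight times, with $w=0.2$ once, $w=-0.2$ once, and $w=0$ otherwise. Then $\Sigma$ is a single point, so Problem 1 is solvable with $\lambda=0.95$. However, $R=1$ and $\nu=1/2$, so (7) requires $\lambda\ge1.05$ and cannot certify invariance.

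## IV. An Exact Data-based Nonlinear Safe Control Design

We first remove all conservatism for polynomial dictionaries, and then bound it for general ones.

### A. Systems with Polynomial Dictionaries

We give all unknowns in (5) a common denominator $\rho$ and treat it as a decision variable. Write $\mathcal T_D=\mathcal T_D(\mathcal S)$, with membership understood entrywise. The program seeks polynomials $\rho(x)\in\mathbb R$, $p(x)\in\mathbb R^m$ and $\Gamma_i(x),\Lambda_i(x)\in\mathbb R^{n\times T}$ of degree at most $D$ such that, for $i=1,\dots,s$,
$$
\begin{aligned}
&\Gamma_i\Phi_0^\top=F_i^\top\begin{bmatrix}\rho Z^\top&p^\top\end{bmatrix},&&\text{(11a)}\\
&\Lambda_i+\Gamma_i\in\mathcal T_D,\qquad\Lambda_i-\Gamma_i\in\mathcal T_D,&&\text{(11b)}\\
&(\lambda g_i-\omega_i)\rho-\langle\Gamma_i,X_1\rangle-h_w\langle\Lambda_i,\mathbf 1\rangle\in\mathcal T_D,&&\text{(11c)}\\
&\rho g_u-F_up\in\mathcal T_D,&&\text{(11d)}\\
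&\rho\text{ is SOS},\qquad\textstyle\int_{[0,1]^n}\rho\,dx=1.&&\text{(11e)}
\end{aligned}
$$
For fixed $\lambda$ and $D$, this is a semidefinite program. The normalization only excludes $\rho\equiv0$, so $\rho$ may have zeros in $\mathcal S$.

**Theorem 1.** Let Assumptions 1–3 hold, let $Q$ be polynomial, and fix $\lambda\in(0,1]$. There is an integer $D^\star$, depending only on $n,m,N,s,s_u,T$ and $\deg Q$, such that the following are equivalent.

1. Problem 1 has a solution.
2. Problem 1 has a solution whose entries are regular rational on $\mathcal S$.
3. Program (11) is feasible for some $D$.
4. Program (11) is feasible for $D=D^\star$.

Every feasible point gives a solution: take $u(x)=p(x)/\rho(x)$ where $\rho(x)\ne0$. On the remaining set, which has measure zero, (5) is feasible and supplies the input. When the statements hold, some feasible point with $D=D^\star$ has a ratio $p/\rho$ that extends to a solution as in statement 2.

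*Proof:* See Appendix. ∎

For polynomial dictionaries, (11) therefore certifies everything that (7) does, and it also certifies both motivating examples. The proof rests on the next lemma.

**Lemma 2.** Let $\Omega$ be a polytope with nonempty interior, $M$ a constant matrix and $c$ a polynomial vector. Suppose that $My\le c(\zeta)$ has a solution $y$ for each $\zeta\in\Omega$. Then it has a regular rational solution $y(\zeta)$. Moreover, there are a polynomial vector $\tilde y$ and a nonzero square polynomial $\rho$, of degree at most $D$, such that
$$\rho y=\tilde y\ \text{ on }\Omega,\qquad\rho c-M\tilde y\in\mathcal T_D(\Omega).$$
Here $D$ depends only on the size of $M$, the degree of $c$, and the dimension and number of inequalities of $\Omega$.

*Proof:* See Appendix. ∎

Since no margin is needed, the lemma also applies to Lyapunov decrease. For $g>0$, define
$$V(x)=\max_i F_ix/g_i,\qquad\Omega_V=\{(x,v):Fx\le vg,\ v\le1\}.$$
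The *Lyapunov program* is (11) with polynomials in $(x,v)$, the cone $\mathcal T_D(\Omega_V)$, the integral over $[0,1]^{n+1}$, and $\lambda vg_i$ in place of $\lambda g_i-\omega_i$.

**Corollary 1.** Let the assumptions of Theorem 1 hold with $g>0$. A feedback $u:\mathcal S\to\mathcal U$ with
$$V\big(\Theta\phi(x,u(x))\big)\le\lambda V(x)\qquad\forall x\in\mathcal S,\ \Theta\in\Sigma$$
exists if and only if the Lyapunov program is feasible. A degree depending only on the quantities listed in Theorem 1 suffices, and $u$ can be chosen Lipschitz. If $w=0$ in operation, then $V(x(t))\le\lambda^tV(x(0))$ for all $x(0)\in\mathcal S$.

*Proof:* See Appendix. ∎

**Remark 2.** By Proposition 1, the regularity in Theorem 1 cannot be raised to $C^2$, and zeros of $\rho$ cannot be excluded. The constant input matrix is also essential. On $[0,1]^3$, put $y=x_1-x_2$ and consider
$$x(t+1)=\tfrac12\begin{bmatrix}u_1-y&u_1+y&yu_2-u_1\end{bmatrix}^\top,\qquad|u_2|\le1.$$
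The choice $u_1=|y|$, $u_2=\operatorname{sign}y$ is safe. But every safe input satisfies $|y|\le u_1\le yu_2\le|y|$, so no safe feedback is rational.

### B. Systems with General Smooth Dictionaries

We now return to the cells of Section III. Suppose that $Q$ depends on $d$ coordinates, and let the projection of $\mathcal C_c$ onto them lie in a Euclidean ball of radius $h_c$. Put $L_k=\max_{\mathcal S}\|\nabla^2Q_k\|_2$, and define $\bar e_c\in\mathbb R^N$ by $\bar e_{c,k}=L_kh_c^2/2$.

A *cell function* is a linear form $f(\theta,q)=\sum_{\ell\in\mathcal J_c}\theta_\ell f_\ell+f_Q^\top q$. A constant is read as that constant times $\sum_\ell\theta_\ell$. Consider three tests, each imposed for all $\ell\in\mathcal J_c$:
$$
\begin{aligned}
&f_\ell+f_Q^\top q_\ell+|f_Q|^\top\bar e_c\le0,&&\text{(12a)}\\
&f_\ell+|f_Q|^\top\bar q\le0,&&\text{(12b)}\\
&f_\ell+f_Q^\top q_\ell+\tfrac12(x_\ell-\bar x_c)^\top E(x_\ell-\bar x_c)\le0.&&\text{(12c)}
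\end{aligned}
$$
Test (12c) is the one in [1]. It asks for some $E\succeq0$ with $E+\nabla^2(f_Q^\top Q)\succeq0$ on $\mathcal C_c$. Each test defines a convex cone of cell functions, and $\mathcal K_c$ denotes the sum of the three cones.

The *cell program* is obtained from (5) as follows.

- Replace $Z(x)$ by $[\sum_\ell\theta_\ell x_\ell^\top\ \ q^\top]^\top$.
- Let the entries of $u$, $\Gamma_i$ and $\Lambda_i$ be cell functions with unknown coefficients.
- Impose (5a) coefficientwise. For each scalar inequality, require that its left side minus its right side lie in $\mathcal K_c$.

This program is convex. If only (12a) is used, it is a linear program, which we call the *linear cell program*.

**Theorem 2.** Let Assumptions 1–3 hold.

1. If the cell program is feasible on every cell, then $u(\theta,Q(x))$ solves Problem 1, for any cell containing $x$ and any convex weights $\theta$ representing $x$ in that cell.
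2. If (7) is feasible, then the cell programs are feasible with the same cells, the same $\lambda$ and the controller (8).
3. Suppose that $g>0$ and that some $G$ satisfies $V_0G=[0\ \ I]^\top$ and $F_uU_0G=0$. Define the finite constants
$$
\eta_{ik}=\max_{\Theta\in\Sigma}|F_i\Theta\Phi_0G_{:,k}|,\qquad\kappa=\max_i\frac1{g_i}\sum_kL_k\eta_{ik}.\tag{13}
$$
Then, on each cell, the linear cell program is feasible, or there is a node at which no input in $\mathcal U$ satisfies (4) with $\lambda-\kappa h_c^2/2$ in place of $\lambda$.

*Proof:* See Appendix. ∎

**Remark 3.** The matrix $G$ in part 3 exists if $\Phi_0$ has full row rank. Without input constraints, full row rank of $V_0$ suffices, as assumed in [1]. Under the hypotheses of part 3, if any feedback solves Problem 1 with factor $\lambda-\varepsilon$, then the linear cell programs certify $\lambda$ whenever $\kappa h_c^2\le2\varepsilon$ on all cells.

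### C. Discussion

*1) Feasibility:* A single state at which (5) is infeasible proves that Problem 1 has no solution. By the proof of Theorem 1, such states form a relatively open subset of $\mathcal S$. For polynomial $Q$, one can therefore increase $D$ in (11) while testing (5) on a dense sequence of states. With exact feasibility tests, this procedure stops on every instance, including those with zero margin, and it does not require the value of $D^\star$.

*2) Computational complexity:* For fixed $D$ and $\deg Q$, program (11) has polynomial size and uses no vertices of $\mathcal S$ or $\Sigma$. The bound $D^\star$ given by the proof is a tower of exponentials and is not a practical choice. An efficient exact test cannot be expected in general, since verifying control invariance is coNP-complete already for known linear systems [17]. When a margin $\varepsilon$ is available, Theorem 2 is the cheaper tool: a uniform grid in the $d$ nonlinear coordinates gives $O(\varepsilon^{-d/2})$ independent linear programs. We do not claim exactness at zero margin for nonpolynomial dictionaries.

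## V. Analytical Examples

All values below are obtained by hand. In each case $\Sigma$ is a single point.

### A. The Motivating Examples

For Example 1, the construction in Lemma 2, applied to (10), gives
$$u=\frac p\rho=\frac{4a^4+33a^2b^2+4b^4}{5(a^2+b^2)},$$
with $u=0$ where $a=b=0$. The four inequalities that defeat (7) become perfect squares:
$$
p\pm4ab\rho=(2a\pm b)^2(a\pm2b)^2,
$$
$$
(4a^2+b^2)\rho-p=(4a^2-b^2)^2,\qquad(a^2+4b^2)\rho-p=(a^2-4b^2)^2.
$$

For Example 2, Theorem 1 certifies the optimal factor $0.95$. Also $\kappa=0.4$, so the linear cell programs on $[-1,0]$ and $[0,1]$ already certify $\lambda=0.95+0.4/8=1$.

### B. Three-dimensional System

The benchmark of [1] for maximizing the radius of $\mathcal S=[-r,r]^3$ is
$$
\begin{aligned}
x_1(t+1)&=0.9x_1+0.02x_2-0.01x_1^3,\\
x_2(t+1)&=-0.3x_1+0.85x_2+0.01x_3-0.2x_2^3+0.1u,\\
x_3(t+1)&=0.05x_1+0.8x_3-0.05x_1^2-0.008x_2^3-0.005x_3^3.
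\end{aligned}
$$
Take $\lambda=1$, $\mathcal U=\mathbb R$, and noise-free data with $\Phi_0$ of full row rank. The input can set $x_2(t+1)=0$. For $r\le5$, we have $|x_1(t+1)|\le0.92r$ and
$$|x_3(t+1)|\le0.85r+0.05r^2+0.003r^3.$$
For every $r$, the last expression is attained at $(-r,r,-r)$, whatever the input. By Theorem 1, (11) is feasible for some $D$ exactly when
$$0<r\le(5\sqrt{43}-25)/3\approx2.596.$$
The largest radius reported in [1] is $2.51$, with 64 cells.

## VI. Conclusion

For polynomial dictionaries and a constant input matrix, data-based contractivity of a polytope is equivalent to feasibility of one semidefinite program, with no margin, and regular rational feedback is as capable as arbitrary feedback. For $C^2$ dictionaries, rich data and an interior origin, cell-wise linear programs approach the best data-based contraction factor quadratically. Useful degree bounds and exact certificates for transcendental dictionaries remain open.

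## VII. Appendix

*Proof of Proposition 1:* Suppose that such a feedback exists. A nonzero affine function of $x$, evaluated at $(t,t^2,t^3,\tau)$, is a nonzero polynomial in $(t,\tau)$. Hence some such point with $(t,\tau)\in(0,1)^2$ avoids all the hyperplanes. The function
$$\psi(a,b)=u(t,\,t^2+a,\,t^3+b,\,\tau)$$
is then $C^2$ near $(0,0)$ and satisfies (10). Thus $\psi$ and its gradient vanish at $(0,0)$. The quadratic form $\psi_2(a,b)=\lim_{\epsilon\to0}\psi(\epsilon a,\epsilon b)/\epsilon^2$ satisfies (10) on all of $\mathbb R^2$.

The form $4a^2+b^2-\psi_2$ is positive semidefinite. It vanishes on both lines $b=\pm2a$, because $4|ab|=4a^2+b^2$ there. Hence $\psi_2=4a^2+b^2$. The lines $a=\pm2b$ give $\psi_2=a^2+4b^2$ in the same way, which is a contradiction.

If (7) were feasible, triangulate each cell using its nodes and order the resulting simplices. In (8), use the barycentric weights of the first simplex containing $x$. This feedback is safe and is locally polynomial outside finitely many hyperplanes, which is impossible. ∎

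*Proof of Proposition 2:* Put $\xi=\xi_1+\xi_2$ and $\gamma=\sum_\ell\theta_\ell\gamma_\ell+GQ(x)$. By (7c) and (8), $\|\gamma\|_2\le\xi$ and $\Phi_0\gamma=\phi(x,u)$. By (7b), adding the nonnegative quadratic term to $F_iX_1GQ$ gives a convex function on the cell. Jensen's inequality and (7a) then yield
$$F_iX_1\gamma\le\lambda g_i-\omega_i(1+\sqrt T\xi).$$
The true successor is $(X_1-W_0)\gamma+w$, and $|F_iW_0\gamma|\le\nu\omega_i\sqrt T\xi$. Therefore
$$F_ix(t+1)\le\lambda g_i-(1-\nu)\omega_i\sqrt T\xi.$$
Some node satisfies $F_ix_\ell=g_i$, and for it
$$g_i=F_iX_0\gamma_\ell\le\|F_i\|_1R\|\gamma_\ell\|_1\le\|F_i\|_1R\sqrt T\xi.$$
Hence $\omega_i\sqrt T\xi\ge h_wg_i/R$, and (8) achieves the factor $\lambda-(1-\nu)h_w/R$ on the true system. ∎

*Proof of Lemma 2:* The proof has four steps.

*Step 1: Two lower and two upper bounds.* Let $\alpha_1,\alpha_2,\beta_1,\beta_2$ be regular rational with $\alpha_i\le\beta_j$ on $\Omega$ for all $i,j$. We construct a regular rational $\chi$ with $\alpha_i\le\chi\le\beta_j$.

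Put $\Delta=\beta_1+\beta_2-\alpha_1-\alpha_2$. Then $0\le\beta_j-\alpha_i\le\Delta$, so all four functions agree where $\Delta=0$. Let $\chi=\alpha_1$ there, and elsewhere let
$$
\chi=\frac{\beta_1\beta_2-\alpha_1\alpha_2}{\Delta}.\tag{14}
$$
The required bounds follow from the identities
$$
\Delta(\chi-\alpha_i)=(\beta_1-\alpha_i)(\beta_2-\alpha_i),\qquad\Delta(\beta_j-\chi)=(\beta_j-\alpha_1)(\beta_j-\alpha_2).
$$
If $\Delta\equiv0$, then $\chi=\alpha_1$ and we are done. Otherwise, let $\rho_1$ be a common denominator of the four functions. The identity
$$(\rho_1^2\Delta)\chi=\rho_1^2(\beta_1\beta_2-\alpha_1\alpha_2)$$
holds on all of $\Omega$. Its right side and $\rho_1^2\Delta$ agree with polynomials on $\Omega$. The latter polynomial is nonzero, because $\Delta>0$ on an open set. Thus $\chi$ is rational in the sense of Definition 3.

For regularity, let $H(t)=t_1t_2/t_3$ on the convex cone $0\le t_1,t_2\le t_3$, with $H(0)=0$. Then $0\le H\le t_3$. For $t_3>0$, its first partial derivatives are bounded by $1$ and its second by $2/t_3$. We have
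$$\chi=\alpha_1+H\circ\tau,\qquad\tau=(\beta_1-\alpha_1,\ \beta_2-\alpha_1,\ \Delta),$$
so $\chi$ is Lipschitz on $\Omega$.

Fix a closed ball $\mathcal B\subset\operatorname{int}\Omega$, and let $C$ denote constants that may depend on it. Each entry $f$ of $\tau$ is nonnegative and has a Lipschitz gradient near $\mathcal B$. For a small fixed $\epsilon>0$ and all $\zeta\in\mathcal B$,
$$0\le f\big(\zeta-\epsilon\nabla f(\zeta)\big)\le f(\zeta)-\tfrac\epsilon2\|\nabla f(\zeta)\|_2^2.$$
This is Glaeser's inequality [18], and it gives $\|\nabla f\|_2^2\le C\Delta$ on $\mathcal B$. There are two cases.

- Where $\Delta>0$, the chain rule gives $\|\nabla(H\circ\tau)\|_2\le C\sqrt\Delta$. Along a segment in $\mathcal B\cap\{\Delta>0\}$, this gradient is absolutely continuous. Its derivative is bounded almost everywhere by $C+C\|\nabla\tau\|_2^2/\Delta$, hence by a constant.
- If $\Delta(\zeta_0)=0$ with $\zeta_0\in\mathcal B$, then $\nabla\Delta(\zeta_0)=0$ and $\Delta(\zeta)\le C\|\zeta-\zeta_0\|_2^2$. Hence $H\circ\tau$ has zero gradient at $\zeta_0$, and $\|\nabla(H\circ\tau)(\zeta)\|_2\le C\|\zeta-\zeta_0\|_2$ on $\mathcal B$.

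The first case covers segments that avoid the zeros of $\Delta$, and the second covers those that meet one. So $\nabla\chi$ is Lipschitz on $\mathcal B$.

*Step 2: Finitely many bounds.* Given two lower bounds and several upper bounds, replace $\beta_1,\beta_2$ by $\chi$ and repeat. This gives a function above both lower bounds and below all upper bounds. Given more lower bounds, use this to replace $\alpha_1,\alpha_2$ by one function, and repeat. If one family has a single member, take that member. If a family is empty, a suitable constant works, since $\Omega$ is compact.

*Step 3: Elimination.* We use induction on the number of unknowns. With no unknowns there is nothing to prove. Otherwise write $y=(y',t)$ with $t$ scalar. Each row of $My\le c$ either omits $t$ or reads
$$t\ge\alpha_i(\zeta,y')\qquad\text{or}\qquad t\le\beta_j(\zeta,y').$$
Because $M$ is constant, each $\alpha_i$ and $\beta_j$ is a polynomial in $\zeta$ plus a linear function of $y'$ with constant coefficients. The rows without $t$, together with all inequalities $\alpha_i\le\beta_j$, form a system of the same type in $y'$. It is solvable at every $\zeta\in\Omega$, so it has a regular rational solution $y'(\zeta)$. After substitution, the $\alpha_i$ and $\beta_j$ are regular rational, and Step 2 supplies $t(\zeta)$.

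Each elimination at most squares the number of rows. Hence $y$ is built from constants and the entries of $c$ by a number of arithmetic operations bounded in terms of the size of $M$. Taking the square of a common denominator gives $\rho_0y=\tilde y_0$ on $\Omega$, where $\rho_0$ is a nonzero square and the degrees of $\rho_0$ and $\tilde y_0$ are bounded as required.

*Step 4: The certificate.* We use the Positivstellensatz [14], with the degree bound of [15], in the following form. If a polynomial $f$ is nonnegative on $\Omega$, then
$$\sigma f=f^{2e}+\sigma'$$
for an integer $e\ge0$ and some $\sigma,\sigma'\in\mathcal T_{D_0}(\Omega)$, with $\deg f^{2e}\le D_0$. The number $D_0$ depends only on $\deg f$ and on the dimension and number of inequalities of $\Omega$.

The entries $f_j$ of $\rho_0c-M\tilde y_0$ equal those of $\rho_0(c-My)$ on $\Omega$, so they are nonnegative there. If $f_j\equiv0$, put $\sigma_j=1$. Otherwise let $\sigma_j$ be the multiplier above. It is nonzero, since $f_j^{2e}+\sigma'$ is positive somewhere in $\Omega$. Put $\pi=\prod_j\sigma_j^2$. For $f_j\not\equiv0$,
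$$\pi f_j=\Big(\prod_{l\ne j}\sigma_l^2\Big)\,\sigma_j\,(\sigma_jf_j)$$
is a product of certified polynomials. Hence $\pi f_j\in\mathcal T_D(\Omega)$ for all $j$, with $D$ bounded as required. Take $\rho=\pi\rho_0$ and $\tilde y=\pi\tilde y_0$. ∎

*Proof of Theorem 1:* Suppose that statement 1 holds. By Lemma 1, (5) is solvable at every $x\in\mathcal S$. Write each equality as two inequalities, and collect $(u,\Gamma_i,\Lambda_i)$ in $y$. Then (5) reads $My\le c(x)$, where $M$ is constant and $c$ is polynomial. Let $D^\star$ be the bound of Lemma 2 for this system.

That lemma gives a regular rational solution, whose $u$-component solves Problem 1 by Lemma 1. This proves statement 2. The pair $(\rho,\tilde y)$ satisfies (11b)–(11d) with $D=D^\star$. The residual of (11a) and its negative are both nonnegative on $\mathcal S$, so the residual is the zero polynomial. Positive scaling gives (11e). This proves statement 4 and the last assertion of the theorem.

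Clearly 2 implies 1, and 4 implies 3. Suppose that 3 holds. By (11e), $\rho$ is nonnegative and nonzero, so its zero set has measure zero and $\{x\in\mathcal S:\rho(x)>0\}$ is dense in $\mathcal S$. On this set, dividing (11a)–(11d) by $\rho(x)$ gives (5) with $u=p(x)/\rho(x)$.

The vectors $z$ for which (5) is solvable with $z$ in place of $Z(x)$ form a projection of a polyhedron, and hence a closed set. Since $Z$ is continuous, (5) is solvable on all of $\mathcal S$. Lemma 1 now gives statement 1, with the stated feedback. ∎

*Proof of Corollary 1:* The set $\Omega_V=\{(x,v):V(x)\le v\le1\}$ is a polytope with nonempty interior. Replace the right side of (5c) by $\lambda vg_i$. By (6), the resulting system is solvable exactly when some $u\in\mathcal U$ satisfies $V(\Theta\phi(x,u))\le\lambda v$ for all $\Theta\in\Sigma$. This holds on all of $\Omega_V$ if and only if it holds at $(x,V(x))$ for all $x\in\mathcal S$.

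The system again has a constant matrix and a polynomial right-hand side, so the proof of Theorem 1 applies on $\Omega_V$. Composing its regular rational solution with $x\mapsto(x,V(x))$ gives a Lipschitz feedback. The decay estimate follows by iteration. ∎

*Proof of Theorem 2:* *Part 1.* Let $x=\sum_\ell\theta_\ell x_\ell$ with convex weights, and let $P$ project onto the coordinates on which $Q$ depends. Expand $Q_k(x_\ell)$ around $x$ and average. The linear terms cancel, so
$$
\Big|Q_k(x)-\sum_\ell\theta_\ell Q_k(x_\ell)\Big|\le\frac{L_k}2\sum_\ell\theta_\ell\|P(x_\ell-x)\|_2^2\le\bar e_{c,k}.
$$
The last step holds because the mean minimizes the mean squared distance. Thus (12a) implies $f(\theta,Q(x))\le0$. Test (12b) implies the same, since $|Q(x)|\le\bar q$. So does (12c), by Jensen's inequality for the convex majorant
$$f_Q^\top Q(x)+\tfrac12(x-\bar x_c)^\top E(x-\bar x_c).$$
Every $f\in\mathcal K_c$ is therefore nonpositive at $(\theta,Q(x))$. Evaluating a solution of the cell program there gives (5), and Lemma 1 applies.

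*Part 2.* From a solution of (7), define
$$\gamma=\sum_\ell\theta_\ell\gamma_\ell+Gq,\qquad\bar\gamma=\sum_\ell\theta_\ell\big(|\gamma_\ell|+|G|\bar q\big),$$
and take $u=U_0\gamma$, $\Gamma_i=F_i^\top\gamma^\top$ and $\Lambda_i=|F_i|^\top\bar\gamma^\top$. Then (7c) gives (5a), and each entry of $\pm\Gamma_i-\Lambda_i$ passes (12b). The cell function for (5c) has $f_Q^\top=F_iX_1G$ and
$$f_\ell=F_iX_1\gamma_\ell+\omega_i\Big(1+\|\gamma_\ell\|_1+\sum_k\bar q_k\|G_{:,k}\|_1\Big)-\lambda g_i.$$
Since $\|\cdot\|_1\le\sqrt T\|\cdot\|_2$, it passes (12c) with $E=E_{c,i}$ by (7). The input constraints of the baseline are exactly (12c) for (5d).

*Part 3.* The constants are finite, because $\eta_{ik}\le|F_iX_1G_{:,k}|+\omega_i\|G_{:,k}\|_1$. Suppose that the second alternative fails. By Lemma 1, at each node of the cell, (5) has a solution $(u^\ell,\Gamma_i^\ell,\Lambda_i^\ell)$ with factor $\lambda-\kappa h_c^2/2$. By (6), there are matrices $\Gamma_{ik}^\pm$ with
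$$
\Gamma_{ik}^\pm\Phi_0^\top=\pm F_i^\top(\Phi_0G_{:,k})^\top,\qquad\langle\Gamma_{ik}^\pm,X_1\rangle+h_w\langle|\Gamma_{ik}^\pm|,\mathbf 1\rangle\le\eta_{ik}.
$$
Define the cell functions $e=q-\sum_\ell\theta_\ell q_\ell$ and $t_k^\pm=(\bar e_{c,k}\pm e_k)/2$, and set
$$
\begin{aligned}
u&=\sum_\ell\theta_\ell u^\ell+U_0Ge,\\
\Gamma_i&=\sum_\ell\theta_\ell\Gamma_i^\ell+\sum_k\big(t_k^+\Gamma_{ik}^++t_k^-\Gamma_{ik}^-\big),\\
\Lambda_i&=\sum_\ell\theta_\ell\Lambda_i^\ell+\sum_k\big(t_k^+|\Gamma_{ik}^+|+t_k^-|\Gamma_{ik}^-|\big).
\end{aligned}
$$
Since $t_k^+-t_k^-=e_k$ and $V_0G=[0\ \ I]^\top$, (5a) holds identically.

A cell function passes (12a) exactly when it is nonpositive for all convex weights $\theta$ and all $q$ with $|e|\le\bar e_c$. On this set, $t_k^\pm\ge0$ and $t_k^++t_k^-=\bar e_{c,k}$. Hence (5b) holds there, and (5d) follows from $F_uU_0G=0$. Finally, by (13), the left side of (5c) is at most
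$$\big(\lambda-\tfrac12\kappa h_c^2\big)g_i-\omega_i+\sum_k\bar e_{c,k}\eta_{ik}\le\lambda g_i-\omega_i.$$
So the linear cell program is feasible. ∎
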